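# Market-Making Without a Liquidity Model

Claude

*Autonomous unpublished manuscript*

**Limits on learning from fill counts and sampled prices**

**Abstract**

We determine what the stochastic-approximation market-maker of Fernandez-Tapia loses when the execution intensity is no longer a known exponential. The price is Brownian with known volatility and the inventory is marked to market. After each period the market-maker sees the number of fills on each side, but not their times, and the price at a set of times chosen before the period. The intensity is an unknown $\beta$-Hölder function, $\beta\ge1$, whose payoff satisfies a strong Robbins–Monro condition on a compact interval of quotes.

Even with the whole price path, and arbitrarily close to the exponential model, every algorithm has worst-case regret at least of order $n^{1/(2\beta+3)}$ over $n$ periods. With closing prices only, the bound is $n^{3/(2\beta+5)}$. For bounded intensities a stochastic-gradient algorithm attains both rates. More generally, for every family of observation schedules, a weighted packing number of the observation times determines the minimax regret over bounded intensities up to a factor $O(\log n)$.

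**Keywords:** market making, stochastic approximation, minimax regret, occupation functionals, Hermite expansions

## 1 Introduction

A market-making tactic posts two quotes, leaves them in the book for a short period, counts what was executed, and starts again. Fernandez-Tapia [9] turned this loop into a stochastic-gradient algorithm, building on Avellaneda and Stoikov [3] and on Laruelle, Lehalle and Pagès [13]. The algorithm does not need the law of the price. It does need the law of the liquidity: its gradient is computed from the intensity $Ae^{-kx}$, and the executed quantities never enter the recursion.

It is natural to ask whether the formula can be replaced by the counts. Two effects compete.

- *Free exploration:* the price moves while a quote stays fixed, so a single order is exposed at many distances from the price.
- *Aggregation:* the count adds up the fills obtained at all these distances, and the price is usually recorded only at a few times.

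In this article we find the balance between these effects for a Brownian price.

### 1.1 The cost of an unknown intensity

With a known exponential intensity, projected stochastic gradient has regret $O(\log n)$. With an unknown intensity, we show that the regret is polynomial and that its exponent depends on when the price is observed. For bounded $\beta$-Hölder intensities, $\beta\ge 1$, satisfying the Robbins–Monro condition (3) below, the minimax orders are as follows.

| Prices seen with the two counts | Minimax regret | Case $\beta=1$ |
|---|---|---|
| closing price only | $n^{3/(2\beta+5)}$ | $n^{3/7}$ |
| closing price and one more, at a chosen time | $n^{2/(2\beta+4)}$ | $n^{1/3}$ |
| whole path | $n^{1/(2\beta+3)}$ | $n^{1/5}$ |

The lower bounds also hold in arbitrarily small neighbourhoods of $Ae^{-kx}$. They hold there among decreasing intensities, and among convex decreasing ones if $\beta\ge2$. All three rows come from a single formula valid for arbitrary observation times.

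### 1.2 Earlier work

The results of [9, 13] are convergence theorems for a specified intensity. Cao, Šiška, Szpruch and Treetanthiploet [5] obtain regret $O(\log^2 n)$ for an unknown parameter $k$, with quotes pegged to the price. Nonparametric market-making has been studied with one taker per round. There, Cesa-Bianchi et al. [6] find the order $n^{2/3}$, and Maran and Restelli [14] obtain $\widetilde O(\sqrt n)$ for stochastic prices with order-book feedback.

For smooth, strongly concave bandit problems and for parametric pricing, the usual order is $\sqrt n$ [4, 17]. Exogenous variation can reduce it to logarithmic order when demand is linear in the price [1, 16]. Our rates lie strictly between these two regimes. We know of no earlier minimax result for the feedback considered here. In statistics, Giordano, Kirichenko and Rousseau [11] estimate covariate-driven intensities from the locations of the points, whereas we see only their number. Occupation functionals of a *known* function are estimated from discrete observations in [2, 12].

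Several of our tools are borrowed. We use a two-point argument with a nearly uninformative optimal action, as in [4], and Fourier analysis of occupation functionals, as in [2]. The algorithm combines kernel-smoothed gradients [15], weights that represent derivatives of Brownian expectations [10], and the duality behind optimal linear estimation [8]. The new steps are the information bound of Proposition 2 and the stability inequality of Theorem 2. Both are uniform over all sets of observation times.

### 1.3 Outline

Section 2 describes the model. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 computes the rates for the main sampling schemes. The proofs follow the conclusion.

## 2 Problem setting

### 2.1 Optimization problem

We choose units in which the length of a period and the known volatility both equal one. The price returns in successive periods are independent standard Brownian motions $(W_t)_{0\le t\le1}$.

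The market-maker chooses ask and bid distances $\delta_+,\delta_-$ in a fixed compact interval $D\subset(0,\infty)$. Given $W$, the fill counts $N_+,N_-$ are independent Poisson variables with means
$$U_\pm=\int_0^1\Lambda(\delta_\pm\mp W_t)\,dt .$$
The payoff is $N_+(\delta_+-W_1)+N_-(\delta_-+W_1)$. For $\Lambda(x)=Ae^{-kx}$ this is the mark-to-market model of [9]. Since $W$ is a martingale, the expected payoff is $\pi(\delta_+)+\pi(\delta_-)$, where
$$\pi(\delta)=\mathbb E\int_0^1(\delta-W_t)\Lambda(\delta-W_t)\,dt. \tag{1}$$

Suppose that $\Lambda$ is continuous with at most exponential growth, and let $F'(x)=x\Lambda(x)$. Applying Itô's formula to a primitive of $F$ and differentiating in $\delta$ gives
$$\pi'(\delta)=2\,\mathbb E[F(\delta-W_1)-F(\delta)],\qquad \pi''(\delta)=2\,\mathbb E[F'(\delta-W_1)-F'(\delta)]. \tag{2}$$

We use a quantitative form of the Robbins–Monro hypothesis of [9]. We say that $\Lambda$ satisfies $\mathrm{RM}(\kappa)$, $\kappa>0$, if there is an interior point $\delta^*$ of $D$ such that
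$$(\delta-\delta^*)\,\pi'(\delta)\le-\kappa(\delta-\delta^*)^2\qquad(\delta\in D). \tag{3}$$
Then
$$\tfrac\kappa2(\delta-\delta^*)^2\le\pi(\delta^*)-\pi(\delta)\le\tfrac12\max_D|\pi''|\,(\delta-\delta^*)^2 . \tag{4}$$
The regret over $n$ periods is
$$R_n(\Lambda)=\mathbb E\sum_{j=1}^n\sum_\pm\big(\pi(\delta^*)-\pi(\delta_\pm^{(j)})\big).$$

### 2.2 Observing the price

A *schedule* is a closed set $T\subset[0,1]$ containing $0$ and $1$. Fix a nonempty family $\mathfrak S$ of schedules. Before each period, a *strategy* chooses two quotes and a schedule $T\in\mathfrak S$, as a measurable and possibly randomized function of the past. It then observes
$$N_+,\quad N_-,\quad (W_t)_{t\in T}.$$
This determines the realized payoff. As in the black-box description in [9, §1.2], individual execution times are not reported.

For $0<b\le1$ define the weighted packing number
$$J_T(b)=\sup\Big\{\sum_{i\ge1}\tau_i^{-1/2}:\ \tau_0=0,\ \tau_i\in T,\ \tau_i-\tau_{i-1}\ge b^2\Big\},$$
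where the supremum is over finite sequences. Put
$$I(b)=b^3\sup_{T\in\mathfrak S}J_T(b),\qquad \rho(n)=\inf_{0<b\le1}\Big\{nb^{2\beta+2}+\frac1{I(b)}\Big\}. \tag{5}$$
Since $1\in T$ and $\tau_i\ge ib^2$, we have $1\le J_T(b)\le2b^{-2}$. Hence $b^3\le I(b)\le2b$.

### 2.3 Admissible intensities

Fix $\beta\ge1$. Let $[f]_\beta$ be the Hölder seminorm of order $\beta+1-\lceil\beta\rceil$ of $f^{(\lceil\beta\rceil-1)}$. We use a global class and a local one.

The global class $\mathcal C(L,\kappa)$ consists of the functions $\Lambda:\mathbb R\to[0,L]$ that satisfy $[\Lambda]_\beta\le L$ and $\mathrm{RM}(\kappa)$.

A *reference intensity* is a smooth $\Lambda_0>0$ such that $|\Lambda_0^{(l)}|\le C_l\Lambda_0$ for every $l$, and which satisfies $\mathrm{RM}(\kappa_0)$ for some $\kappa_0>0$. We write $\delta_0$ for its optimal quote. For $0<\alpha\le\frac12$, the local class $\mathcal V(\Lambda_0,\alpha)$ consists of the smooth functions $\Lambda_0+h$ that satisfy $\mathrm{RM}((1-\alpha)\kappa_0)$ and
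$$[h]_\beta\le\alpha,\qquad |h^{(l)}|\le\alpha\min(1,\Lambda_0)\quad\text{for integers }0\le l\le\beta .$$

For $\Lambda_0(x)=Ae^{-kx}$, formula (1) gives
$$\pi(\delta)=Ae^{-k\delta}\int_0^1(\delta-kt)e^{k^2t/2}dt .$$
Thus $\pi'$ is a positive multiple of $e^{-k\delta}(\delta_0-\delta)$ for some $\delta_0>0$. The exponential is therefore a reference intensity whenever $D$ contains $\delta_0$ in its interior. If $\alpha<\min(k,k^2)$, all members of its local class are decreasing, and they are convex when $\beta\ge2$.

For the same $D$, the logistic function $A/(\eta+e^{kx})$ is a *bounded* reference intensity when $\eta>0$ is small. This follows from (2), dominated convergence and Lemma 1 in Appendix A.1.

Throughout, the constants $c,C>0$ depend only on $\beta$, $D$ and the parameters of the class. They never depend on $n$, $b$, the quotes or the schedules.

## 3 The lower bound

### 3.1 A perturbation that the counts hardly see

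Fix a local class $\mathcal V(\Lambda_0,\alpha)$ and let $\varphi$ be the standard normal density. For $\theta,b\in(0,1]$ set
$$\varepsilon=\theta b^{\beta+1},\qquad H(x)=\varepsilon b\,\varphi'''\Big(\frac{x-\delta_0}b\Big),\qquad h=\tfrac12H'',\qquad\Lambda_1=\Lambda_0+h. \tag{6}$$

**Proposition 1.** *There are constants $\theta,b_0\in(0,1]$ such that, for all $b\le b_0$, the intensity $\Lambda_1$ belongs to $\mathcal V(\Lambda_0,\alpha)$ and its optimal quote $\delta_1$ satisfies $|\delta_1-\delta_0|\ge c\varepsilon$.*

*Proof.* See Appendix A.1. □

We keep these values of $\theta$ and $b_0$, and write $I^*(b)=\sup_{b'\le b}I(b')$.

**Proposition 2.** *Let $b\le b_0$, and fix two quotes and a schedule in $\mathfrak S$. The laws $P_0,P_1$ of one period's observations under $\Lambda_0,\Lambda_1$ satisfy*
$$\mathrm{KL}(P_0\|P_1)\le C\varepsilon^2\Big(I^*(b)+\sum_\pm\min(|\delta_\pm-\delta_0|,b)^2\Big).$$

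*Proof.* See Appendix A.2. □

Heuristically, an observation at time $\tau$ is useful only if it finds the price within $b$ of its starting point. This has probability about $b/\sqrt\tau$, and the conditional mean count then changes by about $\varepsilon b$. Observations less than $b^2$ apart repeat the same information. Adding these contributions gives $\varepsilon^2b^3J_T(b)$. The proof must also show that the rest of the mixed Poisson law reveals no more than this.

### 3.2 Consequence for all algorithms

**Theorem 1.** *Let $\beta\ge1$ and let $\Lambda_0$ be a reference intensity. For every family $\mathfrak S$, every $n\ge1$ and every strategy,*
$$\sup_{\Lambda\in\mathcal V(\Lambda_0,\alpha)}R_n(\Lambda)\ge c\,\rho(n).$$
*Moreover, whatever the strategy, every estimator $\widehat\delta_n$ based on $n$ periods satisfies*
$$\sup_{\Lambda\in\mathcal V(\Lambda_0,\alpha)}\mathbb E(\widehat\delta_n-\delta^*)^2\ge c\,n^{-(2\beta+2)/(2\beta+3)}.$$

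*Proof.* See Appendix A.3. □

In particular, no choice of steps and no Ruppert–Polyak averaging can restore a mean squared error of order $1/n$ uniformly over the class.

## 4 A matching stochastic algorithm

### 4.1 The gradient

Let $f$ be continuous with at most exponential growth, and put $\bar f=\mathbb Ef(W_1)$. Let $H_f$ be the solution of
$$\tfrac12H_f''=f-\bar f,\qquad\mathbb EH_f(W_1)=\mathbb EH_f'(W_1)=0 .$$
It depends linearly on $f$. By Gaussian integration by parts, $H_f(W_1)$ is orthogonal to $1$, $W_1$ and $W_1^2$.

**Proposition 3.** *With $f(y)=\Lambda(\delta-y)$,*
$$\pi'(\delta)=\mathbb E\int_0^1f(W_t)\,dt+2H_f(0)+\delta H_f'(0).$$

*Proof.* See Appendix A.5. □

The first term is the mean count. The other two must be recovered from the dependence of the count on the observed prices.

### 4.2 A stability inequality

Write $\mathcal G_T=\sigma(W_t:t\in T)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every schedule $T$, every $b\in(0,1]$ and every continuous $f$ of at most exponential growth,*
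$$\int_{-1}^1H_f^2+J_T(b)\min_{z\in\mathbb R}\int_{-b}^b(H_f-z)^2\le C\operatorname{Var}\Big(\mathbb E\Big[\int_0^1f(W_t)\,dt\,\Big|\,\mathcal G_T\Big]\Big).$$

*Proof.* See Appendix A.4. □

By duality, this inequality provides weights that do not depend on the intensity.

**Proposition 4.** *For every $T$ and $b\in(0,1]$ there are $\mathcal G_T$-measurable variables $w_0,w_1$, depending only on $T,b,\beta$, such that for $r\in\{0,1\}$ and all $f$ as above,*
$$\mathbb Ew_r^2\le\frac C{b^3J_T(b)},\qquad\Big|\mathbb E\Big[w_r\int_0^1f(W_t)\,dt\Big]-H_f^{(r)}(0)\Big|\le C\,\big[f|_{[-1,1]}\big]_\beta\,b^{\beta+1}.$$

*Proof.* See Appendix A.5. □

### 4.3 Convergence of the algorithm

For each period $j$, fix $b_j\in(0,1]$ and $T_j\in\mathfrak S$ such that
$$jb_j^{2\beta+2}+\frac1{b_j^3J_{T_j}(b_j)}\le2\rho(j).$$
Use the schedule $T_j$ and the corresponding weights. Starting anywhere in $D^2$, update the quotes by
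$$G_\pm^{(j)}=N_\pm\Big(1+2w_0(\pm W)+\delta_\pm^{(j)}w_1(\pm W)\Big),\qquad
\delta_\pm^{(j+1)}=\operatorname{Proj}_D\Big(\delta_\pm^{(j)}+\frac{2}{\kappa(j+1)}G_\pm^{(j)}\Big), \tag{7}$$
where $N_\pm$ and $W$ belong to period $j$. No exploration noise is added to the quotes.

**Theorem 3.** *Let $\beta\ge 1$. For every family $\mathfrak S$ and every $n\ge1$, algorithm (7) satisfies*
$$\sup_{\Lambda\in\mathcal C(L,\kappa)}R_n(\Lambda)\le C\sum_{j=1}^n\frac{\rho(j)}j\le C(1+\log n)\,\rho(n).$$
*On any local class $\mathcal V(\Lambda_0,\alpha)$, including that of the unbounded exponential intensity, a truncated version has regret at most $Ce^{C\sqrt{\log n}}\rho(n)$.*

*Proof.* See Appendix A.5. □

The same recursion has regret $O(\log n)$ when driven by an unbiased gradient with bounded second moment, such as that of [9, Proposition 1] for a known exponential. By Theorem 1, no function of one period's counts and price path has these two properties uniformly over a local class and over the quotes.

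## 5 Sampling the reference price

Both [9] and [13] suggest sub-sampling the price in practice. We can now say what this costs.

Let $R_n^*$ be the minimax regret over $\mathcal C(L,\kappa)$. We assume that this class contains a local class. This holds whenever some bounded reference intensity has $\|\Lambda_0\|_\infty<L$, $[\Lambda_0]_\beta<L$ and $\kappa_0>\kappa$. Theorems 1 and 3 then give
$$c\rho(n)\le R_n^*\le C(1+\log n)\rho(n)$$
for every $\mathfrak S$. In the following cases the logarithm disappears.

**Theorem 4.** *Under this assumption, and with constants independent of $n$ and $m$:*

1. *If the whole path is observed, then $R_n^*\asymp n^{\frac1{2\beta+3}}$.*
2. *If the price is observed at times $1/m,2/m,\dots,1$, with $m\ge1$, then*
$$R_n^*\asymp n^{\frac1{2\beta+3}}+n^{\frac3{2\beta+5}}\,m^{-\frac{2\beta+2}{2\beta+5}}.$$
3. *If the strategy may choose $m\ge2$ observation times in $(0,1]$ before each period, one of them being $1$, then*
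$$R_n^*\asymp n^{\frac1{2\beta+3}}+n^{\frac1{\beta+2}}\,m^{-\frac{\beta+1}{2\beta+4}}.$$

*Proof.* See Appendix A.6. □

For large $n$, one well-placed extra observation is thus worth more than any fixed regular grid. To reach the full-path rate, $m$ of order $n^{2/(2\beta+3)}$ is necessary however the observations are placed, and a regular grid of that size suffices.

## 6 Conclusion

When only fill counts and prices are observed, the algorithm of [9] cannot be made nonparametric in the liquidity while keeping logarithmic regret. Under the assumptions of Section 2, the motion of the price still brings the regret below $\sqrt n$. The packing number $J_T$ measures by how much.

Knowing the price law makes the lower bound stronger, but it is a real assumption for the algorithm. The algorithm also uses $\beta$ and $\kappa$, and its weights are defined by duality rather than in closed form. We leave three questions open:

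- removing the logarithmic gap for arbitrary schedules;
- attaining the same rates with unknown price dynamics or unknown smoothness;
- allowing observation times that react to the price within a period.

## A Proof of the main results

### A.1 The perturbed intensity

**Lemma 1.** *Let $\pi_0\in C^2(D)$ satisfy (3) with constant $\kappa_0$ and optimum $\delta_0$, and let $\kappa<\kappa_0$. Every $\pi_1$ close enough to $\pi_0$ in $C^2(D)$ satisfies (3) with constant $\kappa$.*

*Proof.* The derivative $\pi_0'$ changes sign at $\delta_0$, so $\pi_1'$ has a zero $\delta_1$ close to $\delta_0$. For $i=0,1$,
$$\pi_i'(\delta)=(\delta-\delta_i)\int_0^1\pi_i''\big(\delta_i+s(\delta-\delta_i)\big)\,ds .$$
The two integrals are uniformly close on $D$, and the one with $i=0$ is at most $-\kappa_0$. □

**Proof of Proposition 1.** The bound $|\Lambda_0'|\le C\Lambda_0$ gives
$$ce^{-C|x|}\le\Lambda_0(x)\le Ce^{C|x|}. \tag{8}$$
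From (6), $[h]_\beta\le C\theta$ and $|h^{(l)}(x)|\le C\theta b^{\beta-l}e^{-(x-\delta_0)^2/4}$ for $l\le\beta$. By (1) and (2), the payoffs $\pi_0,\pi_1$ of $\Lambda_0,\Lambda_1$ differ by at most $C\theta$ in $C^2(D)$. For small $\theta$, (8) and Lemma 1 therefore give $\Lambda_1\in\mathcal V(\Lambda_0,\alpha)$ for all $b\le1$.

The function $F=(xH'-H)/2$ is a primitive of $xh$, and $\|F\|_{L^1}\le C\varepsilon b$. We have $H(\delta_0)=0$ and $H'(\delta_0)=3\varphi(0)\varepsilon$. Hence (2) gives
$$\pi_1'(\delta_0)=-3\varphi(0)\,\delta_0\,\varepsilon+O(\varepsilon b).$$
For small $b$ it follows that $c\varepsilon\le|\pi_1'(\delta_0)|\le C|\delta_1-\delta_0|$. □

### A.2 Information in one period

This subsection proves Proposition 2. Expectations and $L^p$ norms are taken under $\Lambda_0$, and $U_\pm$ are the Poisson means under $\Lambda_0$.

Let $\mu$ be the linear interpolation of $W$ between the points of $T$, and let $B=W-\mu$. Then $B$ is independent of $\mu$, vanishes on $T$, and consists of independent Brownian bridges on the gaps of $T$. With $v_t=\mathbb EB_t^2$,
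$$v_t\ge\tfrac12\operatorname{dist}(t,T),\qquad0\le\mathbb E[B_sB_t]\le v_t\le1. \tag{9}$$
The observation is equivalent to $(\mu,N)$, where $N=(N_+,N_-)$.

#### A.2.1 Reduction to the score

Put
$$Z_\pm=\int_0^1h(\delta_\pm\mp W_t)\,dt,\qquad x_\pm=Z_\pm/U_\pm,\qquad S_\pm=N_\pm/U_\pm-1 .$$
By Proposition 1, $|Z_\pm|\le1$ and $|x_\pm|\le\frac12$. Itô's formula gives
$$\int_0^sh(\delta-W_t)\,dt=H(\delta-W_s)-H(\delta)+\int_0^sH'(\delta-W_t)\,dW_t. \tag{10}$$
Since $|H|+|H'|\le C\varepsilon$, we get $\|Z_\pm\|_p\le C_p\varepsilon$ for every finite $p$.

For $s\in[0,1]$ let $\ell_s=\prod_\pm(1+sx_\pm)^{N_\pm}e^{-sZ_\pm}$. The likelihood ratio of the full data $(W,N)$ is $\ell_1$. For every real $p$,
$$\mathbb E[\ell_s^p\mid W]=\exp\sum_\pm U_\pm\big((1+sx_\pm)^p-1-psx_\pm\big)\le C_p,$$
because $U_\pm x_\pm^2\le1$.

Let $\Theta=\sum_\pm|Z_\pm|(1+2N_\pm/U_\pm)$. Then $|\partial_s\log\ell_s|\le\Theta$ and $|\partial_s^2\log\ell_s|\le\Theta^2$. By (8) and Hölder's inequality, $\|\Theta\|_p\le C_p\varepsilon$. Taylor's formula in $s$ now gives
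$$\|\ell_1-1\|_8\le C\varepsilon,\qquad\Big\|\ell_1-1-\sum_\pm S_\pm Z_\pm\Big\|_2\le C\varepsilon^2 .$$

The likelihood ratio of the observation is $\bar\ell=\mathbb E[\ell_1\mid\mu,N]$, and $\mathrm{KL}(P_0\|P_1)=\mathbb E[\bar\ell-1-\log\bar\ell]$. For $x>0$,
$$x-1-\log x\le\frac{(x-1)^2}x\le2(x-1)^2+4\frac{(x-1)^4}x .$$
The function $(x-1)^4/x$ is convex. By Jensen's inequality, its mean at $\bar\ell$ is at most $\|\ell_1-1\|_8^4\,\|1/\ell_1\|_2\le C\varepsilon^4$. Therefore
$$\mathrm{KL}(P_0\|P_1)\le C\sum_\pm\big\|\mathbb E[S_\pm Z_\pm\mid\mu,N]\big\|_2^2+C\varepsilon^4. \tag{11}$$

The map $W\mapsto-W$ exchanges the two sides, so we treat only the ask. Write $S=S_+$, $Z=Z_+$, $\delta=\delta_+$, and define the seminorm
$$\|Y\|_*=\big\|\mathbb E[SY\mid\mu,N]\big\|_2\le C\|Y\|_4 .$$

#### A.2.2 Two conditionally independent copies

For $\nu\in\mathbb N^2$ and a continuous path $w$, let $q_\nu(w)=\mathbb P(N=\nu\mid W=w)$ be the product of the two Poisson probabilities. Let $S_\nu(w)=\nu_+/U_+(w)-1$ and $p_\nu(w)=\mathbb E\,q_\nu(w+B)$. With $B'$ an independent copy of $B$, put
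$$\Phi_\nu(\mu,B,B')=\frac{(q_\nu S_\nu)(\mu+B)\,(q_\nu S_\nu)(\mu+B')}{p_\nu(\mu)} .$$
By Bayes' formula, for bounded real $Y=Y(\mu,B)$,
$$\|Y\|_*^2=\sum_\nu\mathbb E\big[\Phi_\nu\,Y(\mu,B)\,Y(\mu,B')\big]. \tag{12}$$

**Lemma 2.** *Let $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ consist of standard normal variables that are functions of $\mu$, $B$ and $B'$ respectively. Let $\partial$ be a product of $l\ge0$ directional derivatives along $g_1,\dots,g_l\in C[0,1]$, each acting on one of the three arguments of $\Phi_\nu$. Then, for every $K$,*
$$\sum_\nu\mathbb E\big[(1+|\zeta|)^K|\partial\Phi_\nu|\big]\le C_{K,l}\prod_i\|g_i\|_\infty .$$

*Proof.* We may assume $\|g_i\|_\infty\le1$. Put $\Gamma_\nu(w)=(2+\nu_++\nu_-)e^{\|w\|_\infty}$. Each derivative of $U_\pm$ is bounded by $CU_\pm$. By (8), the functions $q_\nu$ and $q_\nu S_\nu$ and their derivatives of order at most $l$ are therefore bounded by $q_\nu\Gamma_\nu^C$.

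Since $q_\nu\le1$, we can differentiate $p_\nu$ under the expectation. Its derivatives are bounded by $p_\nu\,\mathbb E[\Gamma_N(W)^C\mid\mu,N=\nu]$. After increasing $C$, Jensen's inequality bounds those of $1/p_\nu$ by $p_\nu^{-1}\,\mathbb E[\Gamma_N(W)^C\mid\mu,N=\nu]$. Hence
$$|\partial\Phi_\nu|\le\frac{q_\nu(\mu+B)\,q_\nu(\mu+B')}{p_\nu(\mu)}\;\Gamma_\nu(\mu+B)^C\,\Gamma_\nu(\mu+B')^C\;\mathbb E[\Gamma_N(W)^C\mid\mu,N=\nu].$$

The fraction is a probability density for $(\mu,B,B',\nu)$. Under it, both $(\mu,B,\nu)$ and $(\mu,B',\nu)$ have the original law of $(\mu,B,N)$. So each remaining factor, and each $\zeta_i$, has moments of all orders that are bounded independently of $T$. Hölder's inequality finishes the proof. □

**Lemma 3.** *Let $\zeta$ be standard normal and let $\omega\in\mathbb R$. There are functions $\psi_1,\dots,\psi_{10}$ with $|\psi_l(z)|\le C(1+|z|)^{10}(1+\omega^2)^{-5}$ such that*
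$$\mathbb E\big[g(\zeta)(e^{i\omega\zeta}-e^{-\omega^2/2})\big]=\sum_{l=1}^{10}\mathbb E\big[g^{(l)}(\zeta)\psi_l(\zeta)\big]$$
*for every smooth $g$ with $\mathbb E[(1+|\zeta|)^K|g^{(l)}(\zeta)|]<\infty$ for all $K,l\ge 0$.*

*Proof.* We first write $\mathbb E[g(\zeta)e^{i\omega\zeta}]=\sum_{l=0}^{10}\mathbb E[g^{(l)}(\zeta)\psi_l(\zeta)]$ with the stated bounds. For $|\omega|\ge1$, integrate $\int g\varphi\,e^{i\omega z}dz$ by parts ten times. For $|\omega|<1$, take $\psi_0=e^{i\omega z}$ and the other functions zero.

Taking $g=1$ shows that $\mathbb E\psi_0(\zeta)=e^{-\omega^2/2}$. One more integration by parts gives $\mathbb E[g\,(\psi_0-\mathbb E\psi_0)]=\mathbb E[g'\tilde\psi]$, where
$$\tilde\psi(z)=\frac1{\varphi(z)}\int_z^\infty(\psi_0-\mathbb E\psi_0)\varphi=-\frac1{\varphi(z)}\int_{-\infty}^z(\psi_0-\mathbb E\psi_0)\varphi .$$
The first expression gives the required bound for $z\ge0$, and the second for $z\le0$. Add $\tilde\psi$ to $\psi_1$. □

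Fix times $s\le t$ and frequencies $\xi,\eta\ne0$. Put
$$V_0=\operatorname{Var}(\xi\mu_s+\eta\mu_t),\qquad V_1=\xi^2v_s,\qquad V_2=\eta^2v_t,\qquad V=V_0+V_1+V_2 .$$
Let $\zeta_0,\zeta_1,\zeta_2$ be the standardizations of $\xi\mu_s+\eta\mu_t$, $\xi B_s$ and $\eta B'_t$. A variable of variance zero is simply omitted.

Gaussian regression writes $\mu$, $B$ and $B'$ as $\zeta_0g_0$, $\zeta_1g_1$ and $\zeta_2g_2$ plus processes independent of $\zeta$. Here $\|g_0\|_\infty\le1$, and (9) gives $\|g_1\|_\infty\le\sqrt{v_s}$ and $\|g_2\|_\infty\le\sqrt{v_t}$.

Apply Lemma 3 in each variable $\zeta_i$ with $\omega=\sqrt{V_i}$, and then apply Lemma 2. In $\zeta_0$ the exponential is not centered, which adds a term with the factor $e^{-V_0/2}\le C(1+V_0)^{-5}$. Each centered exponential produces at least one derivative in its own direction. Since $\prod_i(1+V_i)\ge1+V$, we obtain
$$\sum_\nu\Big|\mathbb E\Big[\Phi_\nu\,e^{i(\xi\mu_s+\eta\mu_t)}(e^{i\xi B_s}-e^{-V_1/2})(e^{i\eta B'_t}-e^{-V_2/2})\Big]\Big|\le\frac{C\sqrt{v_sv_t}}{(1+V)^5}\le\frac{C\,\Omega}{|\xi\eta|}, \tag{13}$$
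$$\sum_\nu\Big|\mathbb E\Big[\Phi_\nu\,e^{i(\xi\mu_s+\eta\mu_t)}\Big]\Big|\,e^{-(V_1+V_2)/2}\le\frac C{(1+V)^5}\le\frac{C\,\Omega}{(1+\xi^2v_s)^2}, \tag{14}$$
where
$$\Omega=\big(1+(\xi+\eta)^2s\big)^{-1}\big(1+\eta^2(t-s)\big)^{-2}.$$
The last inequalities in (13) and (14) use $|\xi\eta|\sqrt{v_sv_t}\le V$ and
$$(\xi+\eta)^2s+\eta^2(t-s)=\operatorname{Var}(\xi W_s+\eta W_t)\le2V .$$

#### A.2.3 Summing over times and frequencies

By Fourier inversion, $h(\delta-x)=\int\chi(\xi)e^{i\xi x}d\xi$ with $|\chi(\xi)|\le\varepsilon|b\xi|^5e^{-b^2\xi^2/2}$. Integrating first in $t$ gives, for $r\in\{0,1\}$,
$$\int_{\mathbb R}\int_s^1\frac{|\chi(\eta)|}{|\eta|^r}\,\Omega\,dt\,d\eta\le\sup_\eta\frac{|\chi(\eta)|}{|\eta|^{2+r}}\int_{\mathbb R}\frac{d\eta}{1+(\xi+\eta)^2s}\le\frac{C\varepsilon b^{2+r}}{\sqrt s}. \tag{15}$$

Define $\tau_0=0$ and $\tau_{i+1}=\min(T\cap[\tau_i+b^2,1])$ for as long as this set is nonempty. Every point of $T$ is within $b^2$ of some $\tau_i$. Hence, by (9),
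$$1+\min_{i\ge0}|t-\tau_i|/b^2\le2(1+v_t/b^2). \tag{16}$$

Let
$$\bar h_t=\mathbb E[h(\delta-W_t)\mid\mu]=\int\chi(\xi)e^{i\xi\mu_t-\xi^2v_t/2}d\xi .$$
We split $Z=Z_1+Z_2+Z_3$, where
$$Z_1=Z-\mathbb E[Z\mid\mu],\qquad Z_2=\int_{\tau_1/2}^1\bar h_t\,dt,\qquad Z_3=\int_0^{\tau_1/2}\bar h_t\,dt .$$

*The unobserved part.* Insert the Fourier representation of $Z_1$ in (12). By symmetry it suffices to integrate over $s\le t$. Then (13) and (15) give
$$\|Z_1\|_*^2\le C\varepsilon b^3\int_0^1\frac{ds}{\sqrt s}\int\frac{|\chi(\xi)|}{|\xi|}\,d\xi\le C\varepsilon^2b^3 .$$

*The observed part.* Use (14) and (15) in the same way, together with $1+\xi^2v\ge\min(1,b^2\xi^2)(1+v/b^2)$. This gives
$$\|Z_2\|_*^2\le C\varepsilon^2b\int_{\tau_1/2}^1\frac{ds}{\sqrt s\,(1+v_s/b^2)^2}.$$
For $s>\tau_1/2$, a nearest point $\tau_i$ has $i\ge1$ and satisfies $s\ge\tau_i/2$. By (16), the integral is at most $Cb^2\sum_{i\ge1}\tau_i^{-1/2}$. Thus $\|Z_2\|_*^2\le C\varepsilon^2I(b)$.

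*The start of the period.* Let $u=\sup(T\cap[0,b^2))$, which belongs to $T$. There is no observation in $(u,\tau_1)$, so $\mathbb E\mu_t^2\le u+t^2/\tau_1$ for $t\le\tau_1$. Replacing $e^{i\xi\mu_t}$ by $1$ turns $Z_3$ into a constant. Therefore
$$\begin{aligned}\|Z_3-\mathbb EZ_3\|_4&\le2\int_0^{\tau_1/2}\|\mu_t\|_4\int|\xi\chi(\xi)|\,e^{-\xi^2v_t/2}\,d\xi\,dt\\
&\le\frac{C\varepsilon}{b^2}\int_0^{\tau_1/2}\frac{\sqrt u+t/\sqrt{\tau_1}}{(1+t/b^2)^{7/2}}\,dt\le C\varepsilon\Big(\sqrt u+\frac{b^2}{\sqrt{\tau_1}}\Big),\end{aligned}$$
where the second inequality uses (16).

By (10), $\mathbb EZ_3=\mathbb EH(\delta-W_{\tau_1/2})-H(\delta)$. In absolute value, the first term is at most $C\|H\|_{L^1}/\sqrt{\tau_1}\le C\varepsilon b^2/\sqrt{\tau_1}$. The second is at most $C\varepsilon\min(|\delta-\delta_0|,b)$, since $H(\delta_0)=0$.

Finally, $b^4/\tau_1\le b^3/\sqrt{\tau_1}\le I(b)$. If $u>0$, then $J_T(\sqrt u)\ge u^{-1/2}$, so $u\le I(\sqrt u)\le I^*(b)$. Hence
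$$\|Z_3\|_*^2\le C\varepsilon^2\big(I^*(b)+\min(|\delta-\delta_0|,b)^2\big).$$

Insert the three bounds in (11) and use $\varepsilon^2\le b^3\le I(b)$. This proves Proposition 2. □

### A.3 Proof of Theorem 1

We use the Bretagnolle–Huber inequality [18, Lemma 2.6]: for probability measures $P,Q$ and any event $E$,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$

Taking $b=1$ in (5) shows that $\rho(n)\le2n$. Choose
$$b=b_0\big(\rho(n)/2n\big)^{1/(2\beta+2)}\le b_0 .$$
Then $n\varepsilon^2=c\rho(n)$ with $c\le\frac12$. For every $b'\le b$, (5) gives $\rho(n)\le\rho(n)/2+1/I(b')$. Hence $I^*(b)\le2/\rho(n)$, and
$$n\varepsilon^4\le n\varepsilon^2I^*(b)\le1 .$$

If $R_n(\Lambda_0)\ge n\varepsilon^2$, we are done. Otherwise, apply the chain rule for relative entropy, Proposition 2 and (4). The divergence between the laws of the whole history under $\Lambda_0$ and $\Lambda_1$ is at most
$$C\big(n\varepsilon^2I^*(b)+\varepsilon^2R_n(\Lambda_0)\big)\le C .$$

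Let $E$ be the event that at least half of the ask quotes are closer to $\delta_1$ than to $\delta_0$. By (4) and Proposition 1, the sum defining the regret is at least $cn\varepsilon^2$ on $E$ under $\Lambda_0$, and on $E^c$ under $\Lambda_1$. Therefore $R_n(\Lambda_0)+R_n(\Lambda_1)\ge cn\varepsilon^2$, which proves the first claim.

For the second claim take $b=b_0n^{-1/(2\beta+3)}$. Since $I^*(b)\le2b$, Proposition 2 bounds the total divergence by $Cn\varepsilon^2b\le C$ for any strategy. Apply the same inequality to the event that $\widehat\delta_n$ is closer to $\delta_1$ than to $\delta_0$. The mean squared error is then at least $c\varepsilon^2$ under one of the two intensities. □

### A.4 The stability inequality

#### A.4.1 One observation

Let $(e_p)_{p\ge0}$ be the orthonormal Hermite polynomials for the standard normal law. All constants in Appendix A.4 are absolute.

**Lemma 4.** *Let $H$ be any $C^2$ function such that $H''$ has at most exponential growth, and let $a_p=\mathbb E[H(W_1)e_p(W_1)]$. Put*
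$$X_0=\int_0^1H'(W_t)\,dW_t,\qquad X_1=-\frac12\int_0^1H''(W_t)\,dt .$$
*Then, for $r\in\{0,1\}$,*
$$\sum_{p\ge2r+1}a_p^2\le C\operatorname{Var}\big(\mathbb E[X_r\mid W_1]\big).$$

*Proof.* Let $y_l=\mathbb E[X_re_l(W_1)]$, so that the variance equals $\sum_{l\ge1}y_l^2$. We claim that for $l\ge1$,
$$y_l=\sum_{i\ge r}(-1)^ic_{l,i}\,a_{l+2i},\qquad c_{l,i}=2^{-i}\frac{\sqrt{l!\,(l+2i)!}}{(l+i)!}. \tag{17}$$

We first record the size of these coefficients. We have
$$4^ic_{l,i}^2=\prod_{j=1}^i\frac{l+i+j}{l+j},$$
so $c_{l,i}$ decreases to $2^{-i}$ as $l\to\infty$. By Stirling's formula, $c_{1,i}=O(i^{-3/4})$ and $c_{2,i}=O(i^{-5/4})$. Thus each row $(c_{l,i})_i$ with $l\ge1$ is square summable. By dominated convergence, there is $l_0\ge2$ such that
$$\sum_{i\ge0}(c_{l_0,i}-2^{-i})\le\tfrac16. \tag{18}$$

*Proof of (17).* Since $X_0=H(W_1)-H(0)+X_1$, it suffices to treat $r=1$. For $H(x)=e^{\lambda x-\lambda^2/2}$ we have $a_p=\lambda^p/\sqrt{p!}$, and
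$$y_l=-\frac{\lambda^2}{2\sqrt{l!}}\int_0^1(\lambda t)^le^{-\lambda^2(1-t)/2}dt=\sum_{i\ge1}\Big(-\frac12\Big)^i\frac{\sqrt{l!}}{(l+i)!}\,\lambda^{l+2i}.$$
Comparing powers of $\lambda$ proves (17) for polynomials.

For general $H$, the Hermite partial sums converge to $H$ in $L^2(\varphi)$, and their second derivatives converge to $H''$. The left side of (17) passes to the limit because the density of $W_t$ is at most $t^{-1/2}\varphi$. The right side does so because the row is square summable.

*Inversion.* Write $\|a\|_{\ge l}=(\sum_{p\ge l}a_p^2)^{1/2}$, and put $\tilde y_l=\sum_{i\ge r}(-\frac12)^ia_{l+2i}$. Then
$$\tilde y_l+\tfrac12\tilde y_{l+2}=(-\tfrac12)^ra_{l+2r}.$$
By this identity, Minkowski's inequality and (18),
$$\|a\|_{\ge l_0+2r}\le3\|\tilde y\|_{\ge l_0}\le3\|y\|_{\ge l_0}+\tfrac12\|a\|_{\ge l_0+2r}.$$
Since $a\in\ell^2$, this gives $\|a\|_{\ge l_0+2r}\le6\|y\|_{\ge1}$.

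For $l=l_0-1,\dots,1$ in turn, (17) gives $\frac12|a_{l+2r}|\le|y_l|+C\|a\|_{\ge l+2r+1}$. These finitely many steps bound the remaining coefficients. □

#### A.4.2 Proof of Theorem 2

Write $H=H_f$, and let $\Sigma^2$ be the variance in the statement. Let $X_0,X_1$ be as in Lemma 4. Then
$$\int_0^1f(W_t)\,dt=\bar f-X_1=\bar f+H(W_1)-H(0)-X_0. \tag{19}$$

We have $a_0=a_1=a_2=0$, and $W_1$ is $\mathcal G_T$-measurable. Lemma 4 with $r=1$ therefore gives $\mathbb EH(W_1)^2\le C\Sigma^2$. This bounds $\int_{-1}^1H^2$. Since $X_0$ is centered, (19) also gives
$$\big\|\mathbb E[X_0\mid\mathcal G_T]\big\|_2^2\le C\Sigma^2 .$$

Take any sequence $(\tau_i)$ allowed in the definition of $J_T(b)$. Put $\Delta_i=\tau_i-\tau_{i-1}$ and
$$d_i=\mathbb E\Big[\int_{\tau_{i-1}}^{\tau_i}H'(W_t)\,dW_t\,\Big|\,W_{\tau_{i-1}},W_{\tau_i}\Big].$$
By the Markov property, the $d_i$ are martingale differences for the Brownian filtration at the times $\tau_i$. Hence they are orthogonal, and $\mathbb E[X_0d_i]=\mathbb Ed_i^2$. They are also $\mathcal G_T$-measurable, so Bessel's inequality gives
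$$\sum_i\mathbb Ed_i^2\le C\Sigma^2 .$$

Condition on $W_{\tau_{i-1}}=x$, and apply Lemma 4 with $r=0$ to the function $y\mapsto H(x+\sqrt{\Delta_i}\,y)$. We obtain
$$\mathbb E[d_i^2\mid W_{\tau_{i-1}}=x]\ge c\operatorname{Var}\big(H(W_{\tau_i})\mid W_{\tau_{i-1}}=x\big).$$

If $|x|\le\sqrt{\Delta_i}$, the conditional density of $W_{\tau_i}$ is at least $\varphi(2)/\sqrt{\Delta_i}$ on $[-b,b]$, because $b\le\sqrt{\Delta_i}$. Also, $\mathbb P(|W_{\tau_{i-1}}|\le\sqrt{\Delta_i})\ge c\sqrt{\Delta_i/\tau_i}$. Consequently
$$\mathbb Ed_i^2\ge c\,\tau_i^{-1/2}\min_z\int_{-b}^b(H-z)^2 .$$
Sum over $i$ and take the supremum over sequences. □

### A.5 Convergence of the stochastic algorithm

**Proof of Proposition 3.** Write $H=H_f$ and
$$Q(y)=(\delta-y)H'(y)+H(y)-\bar f\,(\delta-y)^2 .$$
Then $Q'(y)=2(\delta-y)f(y)$, so $Q(y)=-2F(\delta-y)$ up to a constant. By (2), $\pi'(\delta)=Q(0)-\mathbb EQ(W_1)$.

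The variables $H(W_1)$, $H'(W_1)$ and $W_1H'(W_1)$ are centered. Hence
$$\pi'(\delta)=\delta H'(0)+H(0)+\bar f .$$
Taking expectations in (19) gives $\bar f=\mathbb E\int_0^1f(W_t)dt+H(0)$, which completes the proof. □

**Proof of Proposition 4.** For $r\in\{0,1\}$, choose a polynomial $K_r$ with $\int_{-1}^1K_r(y)y^l\,dy=\mathbf 1_{\{l=r\}}$ for $0\le l\le\lceil\beta\rceil+1$. Put
$$\lambda_r(f)=b^{-r-1}\int_{-b}^bK_r(y/b)H_f(y)\,dy .$$
By Taylor's formula,
$$|\lambda_r(f)-H_f^{(r)}(0)|\le C\big[f|_{[-1,1]}\big]_\beta\,b^{\beta+2-r}.$$
Since $K_1$ has integral zero, the Cauchy–Schwarz inequality gives
$$\lambda_0(f)^2\le\frac Cb\int_{-1}^1H_f^2,\qquad\lambda_1(f)^2\le\frac C{b^3}\min_z\int_{-b}^b(H_f-z)^2 .$$

Let $Y_f=\mathbb E[\int_0^1f(W_t)dt\mid\mathcal G_T]$. By Theorem 2 and the bound $b^3J_T(b)\le2b$,
$$\lambda_r(f)^2\le\frac{C\,\|Y_f\|_2^2}{b^3J_T(b)}.$$
Thus $Y_f\mapsto\lambda_r(f)$ is a well-defined bounded linear functional on a subspace of $L^2(\mathcal G_T)$. Take $w_r$ to be its Riesz representative in the closure of that subspace. □

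**Proof of Theorem 3.** By symmetry we consider the ask only. Put $I_j=b_j^3J_{T_j}(b_j)\le2$. We have $\mathbb E[N_+^2\mid W]\le L+L^2$. By Propositions 3 and 4, conditionally on the past,
$$\big|\mathbb EG_+^{(j)}-\pi'(\delta_+^{(j)})\big|\le Cb_j^{\beta+1},\qquad\mathbb E\big(G_+^{(j)}\big)^2\le C/I_j .$$

The rest is the classical recursion of stochastic approximation [7]. Let $x_j=\mathbb E(\delta_+^{(j)}-\delta^*)^2$ and $\gamma_j=2/(\kappa(j+1))$. Projection does not increase the distance to $\delta^*$. Condition (3) and Young's inequality give
$$x_{j+1}\le(1-\kappa\gamma_j)x_j+C\gamma_jb_j^{2\beta+2}+\frac{C\gamma_j^2}{I_j}\le\frac{j-1}{j+1}\,x_j+\frac{C\rho(j)}{j(j+1)} .$$
Multiply by $j(j+1)$ and sum. Since $\rho$ is nondecreasing and at least $\frac12$, we get $x_j\le C\rho(j)/j$. The first claim follows from (4).

On a local class, take $\kappa=(1-\alpha)\kappa_0$. Set $G_\pm^{(j)}=0$ whenever the observed interpolation $\mu$ has $\|\mu\|_\infty>4\sqrt{\log(j+1)}$. The Hölder seminorm of $\Lambda$ on $D+[-1,1]$ is uniformly bounded, so Proposition 4 still applies.

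By (8) and $\|B\|_\infty\le2\|W\|_\infty$, we have $\mathbb E[N_+^2\mid\mu]\le Ce^{C\|\mu\|_\infty}$. The second moment of the truncated gradient is therefore at most $Ce^{C\sqrt{\log j}}/I_j$. By Cauchy–Schwarz, the square of the additional bias is at most
$$\frac C{I_j}\,\mathbb E\Big[U_+^2\,\mathbf 1_{\{\|W\|_\infty>4\sqrt{\log(j+1)}\}}\Big]\le\frac C{jI_j}.$$
The recursion thus holds with $\rho(j)$ replaced by $e^{C\sqrt{\log j}}\rho(j)$. This proves the second claim. □

### A.6 Proof of Theorem 4

For the whole path, the times $\tau_i=ib^2$ show that $J_T(b)\asymp b^{-2}$.

For the regular grid, consecutive admissible times are at least $\Delta=\lceil mb^2\rceil/m\le1$ apart, and the choice $\tau_i=i\Delta$ is allowed. Hence $J_T(b)\asymp1/\Delta\asymp\min(m,b^{-2})$.

For $m\ge2$ free observations, a sequence has at most $\min(m,b^{-2})$ positive terms, and $\tau_i\ge ib^2$. The choice $\tau_i=ib^2$ for $i\le\min(m-1,b^{-2})$ is allowed. Hence $\sup_TJ_T(b)\asymp\min(\sqrt m/b,\,b^{-2})$.

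In the three cases, $1/I(b)$ is therefore of order
$$b^{-1},\qquad b^{-1}+m^{-1}b^{-3},\qquad b^{-1}+m^{-1/2}b^{-2}.$$

For $0<z\le1$ and $s\in\{1,2,3\}$, the infimum of $nb^{2\beta+2}+zb^{-s}$ has order
$$n^{s/(2\beta+2+s)}\,z^{(2\beta+2)/(2\beta+2+s)},$$
and this order is reached at $b=(z/n)^{1/(2\beta+2+s)}\le1$. When $1/I(b)$ has two terms, each gives a lower bound for $\rho(n)$. The larger of the two corresponding values of $b$ gives a matching upper bound.

Thus $\rho(n)$ has the orders stated in the theorem. Each is a sum of positive powers of $n$, so $\sum_{j\le n}\rho(j)/j\le C\rho(n)$ uniformly in $m$. Theorems 1 and 3 finish the proof. □

## References

[1] Ai, R., Simchi-Levi, D., & Zhu, F. (2025). From confounding to learning: dynamic service fee pricing on third-party platforms. arXiv:2512.22749.

[2] Altmeyer, R. (2021). Approximation of occupation time functionals. Bernoulli, 27(4).

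[3] Avellaneda, M., & Stoikov, S. (2008). High-frequency trading in a limit order book. Quantitative Finance, 8(3), 217–224.

[4] Broder, J., & Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. Operations Research, 60(4), 965–980.

[5] Cao, J., Šiška, D., Szpruch, L., & Treetanthiploet, T. (2024). Logarithmic regret in the ergodic Avellaneda–Stoikov market making model. arXiv:2409.02025.

[6] Cesa-Bianchi, N., Cesari, T., Colomboni, R., Foscari, L., & Pathak, V. (2024). Market making without regret. arXiv:2411.13993.

[7] Chung, K. L. (1954). On a stochastic approximation method. Annals of Mathematical Statistics, 25(3), 463–483.

[8] Donoho, D. L. (1994). Statistical estimation and optimal recovery. Annals of Statistics, 22(1), 238–270.

[9] Fernandez-Tapia, J. (2015). High-frequency trading meets reinforcement learning: exploiting the iterative nature of trading algorithms. Preprint, July 9, 2015.

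[10] Fournié, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L., & Touzi, N. (1999). Applications of Malliavin calculus to Monte Carlo methods in finance. Finance and Stochastics, 3, 391–412.

[11] Giordano, M., Kirichenko, A., & Rousseau, J. (2023). Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073.

[12] Ivanovs, J., & Podolskij, M. (2020). Optimal estimation of some random quantities of a Lévy process. arXiv:2001.02517.

[13] Laruelle, S., Lehalle, C.-A., & Pagès, G. (2013). Optimal posting price of limit orders: learning by trading. Mathematics and Financial Economics, 7(3), 359–403.

[14] Maran, D., & Restelli, M. (2026). Online market making and the value of observing the order book. arXiv:2605.19584.

[15] Polyak, B. T., & Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. Problems of Information Transmission, 26(2).

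[16] Qiang, S., & Bayati, M. (2016). Dynamic pricing with demand covariates. Preprint.

[17] Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. Proceedings of COLT 2013.

[18] Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer.
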